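# Stress scenario selection without ellipticity: confidence regions under unimodality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasserman, Kang and Kang (2015) obtained asymptotic confidence regions for the most likely scenario behind a large portfolio loss. Their theorem requires an elliptical distribution with exponential-type tails or a tail index above four, and their region involves an unknown scaling factor. From i.i.d. large-loss observations, we construct a region that has at least its nominal coverage at every sample size and loss level. The only assumption is that the conditional density does not increase along rays from the most likely scenario. Suppose the density also has convex level sets and satisfies a doubling condition and a concentration condition. Then, in large samples, the width of the region in every direction is within a constant factor of the best attainable at that density from the same data under the same guarantee. For linear losses in fixed dimension, this holds uniformly in the loss level for all log-concave models and for each multivariate $t$ model. The optimal rate is in general slower than $n^{-1/2}$. For centred elliptical models we give a second region, which needs no scaling factor and allows exponential-type tails or any tail index above one. It is asymptotically no wider than the original region wherever the original theorem applies.

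## 1. Introduction

A reverse stress test fixes a loss level and looks for the most likely movement of market factors that reaches it. Large losses are rare, so the answer should come with a measure of its uncertainty. Glasserman *et al.* (2015), henceforth GKK, supply one. They form an empirical likelihood (EL) region for the mean of the factors given a large loss, and they rescale it. Their Theorem 1 shows that the result asymptotically covers the most likely scenario, for elliptical models whose tails are of exponential type or regularly varying with index $\nu>4$.

Ellipticity is what places the conditional mean and the conditional mode on a common ray. Without it, every rescaling of the region can have coverage zero, as an example in section 5 shows. Even with it, the scaling factor in the theorem depends on the unknown distribution.

Our objective is a coverage theorem that needs no ellipticity, tail condition, scaling factor or passage to a limit. We proceed in two steps. Half of the observations locate ellipsoids in which the large-loss scenarios are concentrated. The other half are used in EL tests of whether each ellipsoid is denser than its surroundings. The resulting region has finite-sample coverage under unimodality alone (Theorem 1(i)).

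We then determine its size, for densities with convex level sets that satisfy two regularity conditions. The region has, up to constants, the widths of one particular level set of the density (Theorem 1(ii)). No valid region based on the same data can be narrower by more than a constant factor, even one designed for that density (Theorem 2). No logarithmic factor is lost, and no smoothness, scale or orientation has to be specified.

The lower bound shows that the $n^{-1/2}$ rate of GKK cannot be kept once symmetry is dropped. When a centred elliptical model is assumed, a second construction keeps that rate, removes the scaling factor and relaxes $\nu>4$ to $\nu>1$ (Theorem 3).

Several papers have extended the work of GKK. Zhou and Nolde (2025) use extreme value techniques to obtain an asymptotically normal estimator under elliptical symmetry, and they propose another estimator for use beyond that case. Zhou and Nolde (2024) fit vine copulas, and Sparviero and Viola (2026) use EL for point estimation. Deo (2026) and Gupta and Deo (2026) study large-loss asymptotics and scenario generation for non-elliptical laws. To our knowledge, none of these provides a region with finite-sample coverage.

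The closest statistical work concerns modes. Doss and Wellner (2019) give asymptotic intervals for univariate log-concave densities, and Eckle *et al.* (2018) develop multiscale monotonicity tests in several dimensions. Paul and Kuchibhotla (2025) give finite-sample confidence sets under unimodality, with nearly optimal univariate widths and a multivariate extension. Cai *et al.* (2024) attain a function-by-function benchmark for the minimizer of a univariate convex regression function, by localizing and then stopping. We adopt their type of benchmark. Our contribution is to attain it for densities in any fixed dimension, in all directions at once, while keeping coverage over all unimodal densities.

The construction uses several known ideas: minimum-volume sets (Sager 1978, Rousseeuw 1985), intersection–union tests (Berger 1982) and testing in a fixed order (Hsu and Berger 1999). The lower bound is a two-point argument in the manner of Donoho and Liu (1991).

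Section 2 states the problem, and section 3 gives the EL test. Section 4 contains the main results, and section 5 works out examples. Section 6 returns to elliptical models. Proofs are in the appendix.

## 2. The reverse stress testing problem

Let $\mathbf Z\in\mathbb R^d$ be the vector of factor changes and $L$ the portfolio loss. Fix $\ell$ with $\mathbb P(L\ge\ell)>0$, and suppose that $\mathbf Z$ has a conditional density $f$ given $L\ge\ell$. A most likely loss scenario is a point

$$\mathbf z^*=\mathbf z^*(\ell)\in\operatorname*{argmax}_{\mathbf z}f(\mathbf z).$$

When $L$ is not an affine function of $\mathbf Z$, the proofs in GKK append $L$ to $\mathbf Z$ as a further coordinate. Sections 3 and 4 apply with or without that convention.

We observe $n$ independent draws $\mathbf Z_1,\dots,\mathbf Z_n$ from $f$. The exceedances in an i.i.d. sample have this form, conditionally on their number.

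Let $\mathcal C_{1-\alpha,n}$ be Owen's (2001) EL region for the mean of these draws, calibrated by $\chi^2_d$. Under the elliptical and tail assumptions above, Theorem 1 of GKK gives

$$\mathbb P\big(\mathbf z^*(\ell)\in\kappa_\ell\,\mathcal C_{1-\alpha,n}\big)\to1-\alpha\qquad\text{as }\ell,n\to\infty.\tag{1}$$

Here the model is centred at the origin and $\kappa_\ell=\ell/\mathbb E[L\mid L\ge\ell]$.

The unknown factor $\kappa_\ell$ cannot in general be replaced by its limit. With exponential-type tails the limit is 1. For a linear loss, the unscaled region lies almost surely in $\{L>\ell\}$, whereas $\mathbf z^*$ has loss exactly $\ell$.

We write $|E|$ for the volume of a set $E$, and we put $P(E)=\int_Ef$ and $\bar f(E)=P(E)/|E|$. The width of $E$ in the direction of a unit vector $\mathbf u$ is

$$w_{\mathbf u}(E)=\sup_{\mathbf x,\mathbf y\in E}\mathbf u^\top(\mathbf x-\mathbf y).$$

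## 3. Empirical likelihood comparison of average densities

Let $E$ and $F$ be disjoint sets of finite positive volume. Given $N$ independent draws $\mathbf x_1,\dots,\mathbf x_N$ from $f$, the EL ratio for the hypothesis $\bar f(F)\ge\bar f(E)$ is

$$\mathcal R(E,F)=\sup\Big\{\prod_{i=1}^N N\,G(\{\mathbf x_i\}):\ \frac{G(F)}{|F|}\ge\frac{G(E)}{|E|}\Big\}.$$

The supremum is over all probability measures $G$. Mass off the sample is allowed, which matters when $F$ contains no observations.

Let $a$ and $b$ be the numbers of observations in $E$ and $F$, and let $\pi=|E|/(|E|+|F|)$. Only the division of $G(E\cup F)$ between the two sets is constrained. Hence $\mathcal R=1$ if $a\le\pi(a+b)$. Otherwise

$$-\log\mathcal R(E,F)=(a+b)\,\mathrm{KL}\Big(\frac a{a+b},\pi\Big)\ge\frac{2\,(a-\pi(a+b))^2}{a+b},\tag{2}$$

where KL is the Bernoulli relative entropy and the inequality is Pinsker's.

Under the hypothesis, $a$ given $a+b$ is binomial with success probability at most $\pi$. For fixed $a+b$, the ratio is nonincreasing in $a$. Chernoff's bound therefore gives, for every $N$,

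$$\bar f(F)\ge\bar f(E)\quad\Longrightarrow\quad\mathbb P\big(\mathcal R(E,F)\le t\big)\le t,\qquad 0<t<1.\tag{3}$$

## 4. From density comparisons to most likely loss scenario

### 4.1. Multivariate models: unimodal densities

Call $f$ *unimodal about* $\mathbf z^*$ if

$$f(\mathbf z^*+t(\mathbf x-\mathbf z^*))\ge f(\mathbf x)\qquad\text{for all }\mathbf x\text{ and }0<t\le1.$$

This is star unimodality (Dharmadhikari and Joag-Dev 1988). A change of variables shows that contracting a set towards $\mathbf z^*$ cannot lower its average density:

$$\bar f\big(\mathbf z^*+t(E-\mathbf z^*)\big)\ge\bar f(E).\tag{4}$$

A density with convex upper level sets is unimodal about each of its maximizers. This includes the setting of GKK. In spherical coordinates their conditional density is proportional to $g(\|\mathbf x\|)\mathbf 1\{x_1\ge\ell\}$. They identify the mode as $(\ell,0,\dots,0)$, and for this to hold at all large $\ell$, $g$ must be eventually nonincreasing. The level sets are then intersections of balls with a halfspace.

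Unimodality suffices for coverage. To discuss size, let $M=f(\mathbf z^*)<\infty$ and define

$$K(\delta)=\Big\{\mathbf x:f(\mathbf x)\ge\frac M{1+\delta}\Big\},\qquad v(\delta)=M\,|K(\delta)|,\qquad\delta>0.$$

Thus $K(\delta)$ consists of the scenarios whose likelihood is within a factor $1+\delta$ of the maximum. For $B\ge1$, write $f\in\mathsf Q(B)$ if every $K(\delta)$ is closed and convex and the following conditions hold.

- **(Q1) Doubling.** $v(2\delta)\le B\,v(\delta)$ for all $\delta>0$.
- **(Q2) Concentration.** Some ellipsoid of volume at most $B/M$ has probability at least $3/4$.

The class is affine invariant. It allows skewness, corners, flat tops and modes on the boundary of the support.

**PROPOSITION 1** *Suppose $f$ is finite and upper semicontinuous, and $f^{-1/q}$ is convex for some $q>d$, with $0^{-1/q}=\infty$. Then $f$ attains its maximum, and $f\in\mathsf Q(B)$ with $B$ depending only on $d$ and $q$.*

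The hypothesis is preserved by conditioning on a closed convex set. So if the unconditional density satisfies it and $L$ is a linear or concave function of $\mathbf Z$, one value of $B$ serves for every loss level. All log-concave densities qualify, with $q=d+1$. The multivariate $t_\nu$ density qualifies for every $\nu>0$, with $q=d+\nu$.

### 4.2. Estimation

Let $U$ be the closed unit ball. For an ellipsoid $E=\mathbf x+\mathbf AU$ with $\mathbf A$ invertible, write $E^{(\gamma)}=\mathbf x+\gamma\mathbf AU$. For $\gamma\ge4$, define the family of *probes*

$$\mathcal F(E,\gamma)=\{\mathbf x+\mathbf A(\mathbf y+tU):\ \|\mathbf y\|=\gamma,\ 1/2\le t\le1\}.$$

The probes surround $E$ and are disjoint from it. Put $N=\lfloor n/2\rfloor$, and let $\gamma_j=2^{j+1}$ for $j\ge1$. The procedure is as follows.

1. For each $k\ge1$ with $2^{-k}N\ge d+1$, let $E_k$ be an ellipsoid of least volume containing at least $2^{-k}N$ of the first $N$ observations. Break ties by the indices of the observations.
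2. Compute EL ratios from the next $N$ observations. Say that $k$ *passes at* $j$ if $\mathcal R(E_k,F)\le2^{-j}\alpha$ for every $F\in\mathcal F(E_k,\gamma_j)$.
3. Set
$$\mathcal S_{1-\alpha,n}=\bigcap\big\{E_k^{(2\gamma_j)}:\ j,k\ge1,\ \text{and }1,\dots,k\text{ all pass at }j\big\},$$
where an intersection of no sets is $\mathbb R^d$.

The observations are almost surely in general position, so the $E_k$ exist and are nondegenerate. Since $\mathcal R\ge\pi^a\ge2^{-N}$, only $j\le N$ can contribute. The region is therefore a finite intersection of ellipsoids. It is affine equivariant and depends only on the data and $\alpha$.

The function $v$ is nondecreasing and right-continuous, so we may define

$$\delta_n=\min\{\delta>0:\ n\,\delta^2v(\delta)\ge1\},\qquad K_n=K(\delta_n).\tag{5}$$

For small $\delta$, about $nv(\delta)$ observations fall in $K(\delta)$. At $\delta_n$, the relative sampling error of this count matches the relative variation allowed in the density.

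**THEOREM 1** *Fix $\alpha\in(0,1)$.*

*(i) If $f$ is unimodal about $\mathbf z^*(\ell)$, then for every $n$,*

$$\mathbb P\big(\mathbf z^*(\ell)\in\mathcal S_{1-\alpha,n}\big)\ge1-\alpha.$$

*(ii) For $B\ge1$ and $\varepsilon\in(0,1)$ there are $C$ and $n_0$, depending only on $d,B,\alpha,\varepsilon$, such that for all $f\in\mathsf Q(B)$ and $n\ge n_0$,*

$$\mathbb P\big(\mathcal S_{1-\alpha,n}\subseteq\mathbf z^*(\ell)+C(K_n-K_n)\big)\ge1-\varepsilon.$$

*On this event, $w_{\mathbf u}(\mathcal S_{1-\alpha,n})\le2C\,w_{\mathbf u}(K_n)$ for all $\mathbf u$.*

Neither part requires $\ell$ to be large or restricts how $\ell$ varies with $n$.

### 4.3. Optimality

Call a region computed from the $n$ observations *valid* if it covers the maximizer with probability at least $1-\alpha$ under every density with convex upper level sets and a unique maximizer. This asks for less than Theorem 1(i) provides.

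**THEOREM 2** *Let $\mathcal D$ be a valid region, let $f\in\mathsf Q(B)$, and let $\varepsilon\in(0,1)$. There is $c>0$, depending only on $d,B,\varepsilon$, such that under $f$, for every $n$ and $\mathbf u$,*

$$\mathbb P\big(w_{\mathbf u}(\mathcal D)\ge c\,w_{\mathbf u}(K_n)\big)\ge1-2\alpha-\varepsilon.$$

*If $f$ is log-concave, it is enough that $\mathcal D$ be valid for log-concave densities.*

For $\alpha<1/2$, the two theorems determine the best attainable widths up to constants, at each $f\in\mathsf Q(B)$. The doubling condition cannot simply be deleted from Theorem 1(ii), whatever procedure is used.

**PROPOSITION 2** *For any sequence of valid regions $\mathcal D_n$ there are densities $f_n$ with closed convex level sets, satisfying (Q2) with $B$ depending only on $d$, such that under $f_n$,*

$$\operatorname{diam}K_n\to0\qquad\text{and}\qquad\mathbb P(\operatorname{diam}\mathcal D_n\ge1)\ge1-2\alpha-o(1).$$

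## 5. Application to specific factor models

In sections 5.1 and 5.2 we take $\ell\ge1$ and $\delta\le1$, and $\asymp$ hides constants that do not depend on $\ell$, $\delta$ or $n$. Proposition 1 applies to these models, and Lemma 2(iii) in the appendix gives $v(1)\asymp1$.

### 5.1. A skewed model

Let $Z_1,Z_2$ be independent standard exponential variables, and let $L=Z_1+Z_2/2$. Then $\mathbf z^*=(\ell,0)$. Every observation has a positive second coordinate, so no positive multiple of $\mathcal C_{1-\alpha,n}$ contains $\mathbf z^*$.

In contrast, $\mathcal S_{1-\alpha,n}$ has coverage at least $1-\alpha$. With $r=\log(1+\delta)$, the set $K(\delta)$ is the triangle with vertices $(\ell,0)$, $(\ell+r,0)$ and $(\ell-r,2r)$. Hence $v(\delta)\asymp\delta^2$, and the region has the optimal diameter, of order $n^{-1/4}$.

### 5.2. Normal and $t$ models

Let $\mathbf Z$ be standard normal or standard $t_\nu$ in dimension $d\ge2$, and let $L=Z_1$. Put $\sigma=1$ in the normal case and $\sigma=\ell$ in the $t$ case. Then

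$$K(\delta)=\{\mathbf z:\ z_1\ge\ell,\ \|\mathbf z\|^2\le\ell^2+r^2\},\qquad r\asymp\sigma\sqrt\delta.$$

This cap has radius $r$ and height of order $r^2/\ell$. Thus $v(\delta)\asymp\delta^{(d+1)/2}$ and $\delta_n\asymp n^{-2/(d+5)}$. The optimal widths are of order

$$\sigma^2\ell^{-1}n^{-2/(d+5)}\ \text{ along the loss},\qquad\sigma\,n^{-1/(d+5)}\ \text{ across it}.$$

In particular, a region that is valid for all log-concave conditional densities cannot shrink at rate $n^{-1/2}$, even when the factors are normal.

### 5.3. Convex contours with an arbitrary generator

Let $d\ge2$ and $L=Z_1$. Suppose $\mathbf Z$ has density $g(\|\mathbf z\|_H)$, where $g$ is strictly decreasing and $\|\cdot\|_H$ is the gauge of an unknown convex body with the origin in its interior. The body need not be symmetric.

Given $L>0$, the vector $\mathbf W=(Z_2,\dots,Z_d)/L$ has density proportional to

$$\int_0^\infty g\big(t\|(1,\mathbf w)\|_H\big)\,t^{d-1}dt\ \propto\ \|(1,\mathbf w)\|_H^{-d}.$$

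This satisfies Proposition 1 in dimension $d-1$, with $q=d$. If $\mathbf w^*$ is a mode of it, then $\ell(1,\mathbf w^*)$ is a most likely loss scenario for every $\ell>0$. Applying Theorem 1 to the observed values of $\mathbf W$ therefore gives coverage simultaneously at all positive loss levels, including levels beyond the data.

## 6. Elliptical models and rescaled observations

Suppose now that $(\mathbf Z,L)$ is elliptical and centred at the origin. After rescaling $L$, we can write

$$L=X_1,\qquad\mathbf Z=\boldsymbol\beta X_1+\mathbf H\mathbf X_\perp.$$

Here $(X_1,\mathbf X_\perp)$ is spherical in $\mathbb R^{1+p}$ with radius $R$, and $\mathbf H$ has full column rank. We have $p=d-1$ if $L$ is linear in $\mathbf Z$, and $p=d$ otherwise. Assume $p\ge1$. The scenario in (1) is $\mathbf z^*(\ell)=\ell\boldsymbol\beta$.

As in GKK, $R\in\mathsf{RV}(\nu)$ means that the tail of $R$ is regularly varying with index $-\nu$. Also $R\in\mathsf{ERV}(\tau,\nu)$ means that $\exp(R^\tau)\in\mathsf{RV}(\nu)$.

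We rescale each exceedance separately, setting $\mathbf V_i=\ell\mathbf Z_i/L_i$. This is a version of the angular normalization familiar from multivariate extremes (Resnick 2007). Let $\widetilde{\mathcal R}$ be Owen's profile EL for the mean of the $\mathbf V_i$. Let $\widetilde{\mathcal C}_{1-\alpha,n}$ be the corresponding region, calibrated by $\chi^2_p$.

**THEOREM 3** *In this centred elliptical model, suppose $R\in\mathsf{ERV}(\tau,\nu)$ with $\tau,\nu>0$, or $R\in\mathsf{RV}(\nu)$ with $\nu>1$. As $\ell,n\to\infty$, the statistic $-2\log\widetilde{\mathcal R}(\mathbf z^*(\ell))$ converges in distribution to $\chi^2_p$, and*

$$\mathbb P\big(\mathbf z^*(\ell)\in\widetilde{\mathcal C}_{1-\alpha,n}\big)\to1-\alpha.$$

*In the $\mathsf{ERV}$ case, and in the $\mathsf{RV}$ case with $\nu>4$, we also have, uniformly in $\mathbf u$,*

$$w_{\mathbf u}(\widetilde{\mathcal C}_{1-\alpha,n})\le(\rho+o_P(1))\,w_{\mathbf u}(\kappa_\ell\,\mathcal C_{1-\alpha,n}),$$

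*with $\rho=1$ in the first case and $\rho=\sqrt{\nu(\nu-2)}/(\nu-1)<1$ in the second.*

## 7. Concluding remarks

Unimodality alone permits a finite-sample confidence region for the most likely loss scenario. On $\mathsf Q(B)$, the level set $K_n$ describes how precisely the scenario can be located, and a single procedure attains that precision up to constants.

The coverage in Theorem 1 may be conservative. The constants in our size bound grow rapidly with the dimension, and we have not studied numerical performance. Dependent observations and multimodal conditional densities are not covered. Some restriction on the density is unavoidable, because a spike of negligible mass can move the maximizer anywhere.

## Appendix A. Proofs

### A.1. Main results

*Proof of Theorem 1(i).* Condition on the first $N$ observations and fix $j$. Let $k$ be the first index with $\mathbf z^*\notin E_k^{(2\gamma_j)}$. If there is none, $j$ cannot exclude $\mathbf z^*$. Otherwise, $j$ can exclude $\mathbf z^*$ only if this $k$ passes at $j$.

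Choose affine coordinates in which $E_k=U$, so that $\|\mathbf z^*\|>2\gamma_j$. Put $t=1-\gamma_j/\|\mathbf z^*\|\in(1/2,1)$. The set

$$F=\mathbf z^*+t(E_k-\mathbf z^*)=(1-t)\mathbf z^*+tU$$

belongs to $\mathcal F(E_k,\gamma_j)$ and does not depend on the second half of the data. By (4), $\bar f(F)\ge\bar f(E_k)$. By (3), $k$ passes at $j$ with probability at most $2^{-j}\alpha$. Summing over $j$ completes the proof. $\square$

The size bound rests on an analysis of a single index $k$, which we state now and prove in section A.3.

Let $f\in\mathsf Q(B)$. By equivariance we may assume $\mathbf z^*=0$ and $M=1$, so that $P(E)\le|E|$ and $v(\delta)=|K(\delta)|$. Write $D(\delta)=K(\delta)-K(\delta)$. Until the end of section A.3, the letters $c$ and $C$, with or without subscripts, denote positive constants depending only on $d$ and $B$.

Iterating (Q1) gives

$$v(\lambda\delta)\le B\lambda^{\log_2B}\,v(\delta),\qquad\lambda\ge1.\tag{6}$$

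Since $v$ is positive for large arguments, it is positive everywhere. Also $v(\delta)\le1+\delta$. Each $K(\delta)$ is therefore a convex body.

Put $\Lambda=4d^dB$ and $m_k=2^{-k}$. Let $h_k$ be the largest $h\in\{1,\frac12,\frac14,\dots\}$ with $v(h)\le\Lambda m_k$, and let $h_k=0$ if there is none. Set

$$s_k=Nm_kh_k^2.$$

Because $v(1)\le2$, we have $h_1=1$ and $s_1=N/2$. Because $h_k$ is nonincreasing, $s_{k+1}\le s_k/2$.

**LEMMA 1** *There are $j$, $c_0$ and $C_0$, depending only on $d$ and $B$, with the following property. If $s_k\ge d+1$, then with probability at least $1-C_0s_k^{-1/2}$,*

$$E_k\subseteq C_0D(h_k)\qquad\text{and}\qquad\mathcal R(E_k,F)\le e^{-c_0s_k}\ \text{ for all }F\in\mathcal F(E_k,\gamma_j).$$

*Proof of Theorem 1(ii).* Take $j$ from Lemma 1. Choose $S\ge d+1$ so large that $e^{-c_0S}\le2^{-j}\alpha$ and $4C_0S^{-1/2}\le\varepsilon$. Suppose $N\ge2S$, and let $k$ be the last index with $s_k\ge S$.

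Since $s_{i+1}\le s_i/2$, we have $\sum_{i\le k}s_i^{-1/2}\le4S^{-1/2}$. So with probability at least $1-\varepsilon$, the conclusion of Lemma 1 holds for all of $1,\dots,k$. All these indices then pass at $j$, and

$$\mathcal S_{1-\alpha,n}\subseteq E_k^{(2\gamma_j)}\subseteq(1+4\gamma_j)\,C_0\,D(h_k).\tag{7}$$

It remains to compare $D(h_k)$ with $D(\delta_n)$. Let $\delta'$ be the smallest integer power of 2 that is at least $\sqrt{3\Lambda S}\,\delta_n$. We claim that $v(h_k)\le2v(\delta')$.

If $\delta'>1$, this follows from monotonicity. If $\delta'\le1$ and $v(\delta')\le\Lambda m_{k+1}$, then $h_{k+1}\ge\delta'$. Using $N\ge n/3$, we would get

$$s_{k+1}\ge\frac{N\delta'^2v(\delta')}{\Lambda}\ge S\,n\delta_n^2v(\delta_n)\ge S,$$

contrary to the choice of $k$. So in this case $v(\delta')>\Lambda m_k/2\ge v(h_k)/2$, which proves the claim.

By (6), the ratio $v(h_k)/v(\delta_n)$ is now bounded in terms of $d$, $B$ and $S$. If $h_k>\delta_n$, Lemma 2(i) below places $D(h_k)$ inside a correspondingly bounded multiple of $D(\delta_n)$. If $h_k\le\delta_n$, then $D(h_k)\subseteq D(\delta_n)$. The result follows from (7). $\square$

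*Proof of Theorem 2.* Keep the normalization $M=1$. Put $\delta=\varepsilon\delta_n$ and $g_0=\min\{f,1/(1+\delta)\}$. Let $g$ be $g_0$ normalized to a density.

For $\delta\le\delta'<\delta_n$ we have $n\delta'^2v(\delta)\le n\delta'^2v(\delta')<1$. Letting $\delta'\uparrow\delta_n$ gives $n\delta^2v(\delta)\le\varepsilon^2$. Hence

$$\|\sqrt f-\sqrt{g_0}\|_2^2\le\big(1-(1+\delta)^{-1/2}\big)^2v(\delta)\le\frac{\delta^2v(\delta)}4\le\frac{\varepsilon^2}{4n}.$$

Let $A=\int\sqrt{fg}$. The squared $L^2$ distance from $\sqrt f$ to the line spanned by $\sqrt g$ is $1-A^2$, so $1-A^2\le\varepsilon^2/(4n)$. The total variation distance between samples of size $n$ from $f$ and $g$ is therefore at most

$$\sqrt{1-A^{2n}}\le\sqrt{n(1-A^2)}\le\varepsilon/2.$$

Fix $\mathbf z\in K(\delta)$. For $\eta>0$, consider the density proportional to

$$\min\Big\{f(\mathbf x),\ \frac{e^{-\eta\|\mathbf x-\mathbf z\|}}{1+\delta}\Big\}.\tag{8}$$

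It has convex upper level sets and unique maximizer $\mathbf z$, and it is log-concave if $f$ is. As $\eta\downarrow0$ it converges to $g$ in $L^1$. So $\mathcal D$ contains $\mathbf z$ with probability at least $1-\alpha$ under $g$, and at least $1-\alpha-\varepsilon/2$ under $f$.

Apply this to two points of $K(\delta)$ that realize its width in direction $\mathbf u$. With probability at least $1-2\alpha-\varepsilon$, we get $w_{\mathbf u}(\mathcal D)\ge w_{\mathbf u}(K(\delta))$. Finally, (6) and Lemma 2(i) give

$$w_{\mathbf u}(K(\delta))\ge\frac{\varepsilon^{\log_2B}}{dB}\,w_{\mathbf u}(K_n).\qquad\square$$

### A.2. Convex level sets

We use John's theorem: every convex body $K\subset\mathbb R^d$ contains an ellipsoid $E$ with $K\subseteq E^{(d)}$. In particular, $|E|\ge d^{-d}|K|$ and $|K-K|\le(2d)^d|K|$.

**LEMMA 2** *(i) Let $G\subseteq H$ be convex bodies with $|G|\ge\theta|H|$. Then $w_{\mathbf u}(H)\le(d/\theta)\,w_{\mathbf u}(G)$ for all $\mathbf u$. Equivalently, $H-H\subseteq(d/\theta)(G-G)$.*

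*(ii) Let $f\in\mathsf Q(B)$ be normalized as above. Let $E$ be an ellipsoid with $\bar f(E)\ge1/(1+r)$, where $r>0$. Then*

$$|E\cap K(2r)|\ge\frac{|E|}{2(1+r)}\qquad\text{and}\qquad E\subseteq\big(1+2d(1+r)\big)D(2r).$$

*(iii) For $f\in\mathsf Q(B)$, we have $c\le v(1)\le2$.*

*Proof.* (i) Let $A$ be the largest $(d-1)$-volume of a section of $H$ orthogonal to $\mathbf u$. The cones from that section to points of $H$ that are extreme in the directions $\pm\mathbf u$ give $|H|\ge A\,w_{\mathbf u}(H)/d$. Also $|G|\le A\,w_{\mathbf u}(G)$. This proves the inequality. The inclusion is equivalent to it because $w_{\mathbf u}(H)$ is the support function of $H-H$.

(ii) Let $\theta=|E\cap K(2r)|/|E|$. Since $f\le1$,

$$\frac1{1+r}\le\theta+\frac{1-\theta}{1+2r},$$

which gives $\theta\ge1/(2(1+r))$. By (i), $E-E\subseteq2d(1+r)D(2r)$. The inclusion follows because $E$ meets $K(2r)$, and $K(2r)\subseteq D(2r)$.

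(iii) The ellipsoid in (Q2) has volume at least $3/4$ and average density at least $3/(4B)$. Apply (ii) with $1+r=4B/3$ to get $v(2r)\ge c$. Then (6) gives the lower bound. The upper bound was noted after (6). $\square$

### A.3. Minimum-volume ellipsoids

Let $P_N$ be the empirical measure of $N$ independent draws from $P$. Let $\mathcal E$ be a family of ellipsoids inside a closed set $T$. Suppose that $P(E)\le m$ for all $E\in\mathcal E$, and that $P(T)\le\omega m$ with $\omega\ge1$. Then

$$\mathbb E\sup_{E\in\mathcal E}|P_N(E)-P(E)|\le C\left(\sqrt{\frac{m\log(e\omega)}N}+\frac{\log(e\omega)}N\right).\tag{9}$$

This is Corollary 5.1 of Chernozhukov *et al.* (2014), applied to the Vapnik–Chervonenkis class of ellipsoids with envelope $\mathbf 1_T$ and variance bound $\min\{m,P(T)\}$. Measurability is handled by approximating from outside with ellipsoids having rational parameters.

*Proof of Lemma 1.* Write $m,h,s$ for $m_k,h_k,s_k$. We have $Nm\ge s\ge d+1$, so $E_k$ is defined. Let $P'$ and $P''$ be the empirical measures of the two halves of the data.

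*Step 1: the volume of $E_k$.* There is an ellipsoid $G$ with

$$P(G)\ge3m/2\qquad\text{and}\qquad|G|\le(1+Ch)P(G).$$

If $h=1$, take the ellipsoid in (Q2). If $h<1$, then $v(h)\ge v(2h)/B>4d^dm$. John's theorem then gives $G\subseteq K(h)$ with $|G|\ge4m$, and $P(G)\ge|G|/(1+h)$.

Contract $G$ towards the origin until its probability equals $(1+h/2)m$, and call the result $G'$. By (4), $|G'|\le(1+C_1h)m$. By Chebyshev's inequality, $P'(G')\ge m$ except with probability at most $6/s$. Outside that event, minimality gives

$$|E_k|\le(1+C_1h)m.\tag{10}$$

*Step 2: the probability of $E_k$.* For $t\in\{h,2h,4h,\dots,1\}$, let $\mathcal E_t$ consist of the ellipsoids with

$$|E|\le(1+C_1h)m\qquad\text{and}\qquad(1-t)m\le P(E)<(1-t/2)m.$$

If $t\le1/2$, every $E\in\mathcal E_t$ has $\bar f(E)\ge1/(1+Ct)$. By Lemma 2 and (6), all these ellipsoids lie in a set $T_t=CD(t)$, and $P(T_t)\le|T_t|\le Cv(t)$. For $t=1$ take $T_1=\mathbb R^d$, for which $P(T_1)\le Cv(1)$ by Lemma 2(iii). In both cases, (6) and $v(h)\le\Lambda m$ give

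$$P(T_t)\le C(t/h)^{\log_2B}\,m.$$

If some $E\in\mathcal E_t$ has $P'(E)\ge m$, then the supremum in (9) is at least $tm/2$. By Markov's inequality and $Nm\ge1$, this has probability at most

$$\frac{C\,(1+\log(t/h))}{t\sqrt{Nm}}=\frac C{\sqrt s}\cdot\frac{1+\log(t/h)}{t/h}.$$

The sum over $t$ is at most $C/\sqrt s$. Since $P'(E_k)\ge m$, it follows that, with probability at least $1-C/\sqrt s$, both (10) and $P(E_k)\ge(1-h/2)m$ hold. On this event,

$$m/2\le|E_k|\le Cm\qquad\text{and}\qquad\bar f(E_k)\ge\frac1{1+r},\quad r=C_2h,\tag{11}$$

where we take $C_2\ge1$.

*Step 3: the position of the probes.* Assume (11). Lemma 2 and (6) give $E_k\subseteq CD(h)$, which is the first assertion of the lemma. They also give

$$|E_k\cap K(2r)|\ge cm\qquad\text{and}\qquad|K(2r)|\le Cm.$$

Apply Lemma 2(i) to $E_k\cap K(2r)\subseteq K(2r)$. This yields $D(2r)\subseteq C(E_k-E_k)$. Since $K(2r)$ meets $E_k$, we obtain $K(2r)\subseteq E_k^{(C_3)}$.

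Let $j$ be the smallest index with $\gamma_j>C_3+1$. It depends only on $d$ and $B$. Every $F\in\mathcal F(E_k,\gamma_j)$ is disjoint from $K(2r)$, so

$$\bar f(E_k)-\bar f(F)\ge\frac1{1+r}-\frac1{1+2r}\ge c_1h.\tag{12}$$

*Step 4: the EL ratios.* Condition on a first half of the data for which (11) holds. The ellipsoid $E_k$ and its probes lie in $E_k^{(\gamma_j+1)}$, which has probability at most $Cm$. Each of them has volume between $2^{-d-1}m$ and $Cm$.

By (9) and Markov's inequality, except with probability $C/\sqrt s$, all these sets $G$ satisfy

$$\left|\frac{P''(G)}{|G|}-\bar f(G)\right|\le\frac{c_1h}4.$$

For any probe $F$, the counts $a=NP''(E_k)$ and $b=NP''(F)$ then satisfy $a+b\le CNm$. By (12),

$$a-\pi(a+b)=\frac{|E_k|\,|F|}{|E_k|+|F|}\left(\frac a{|E_k|}-\frac b{|F|}\right)\ge cNmh.$$

Now (2) gives $-\log\mathcal R(E_k,F)\ge cNmh^2=cs$ for all the probes. $\square$

### A.4. The doubling and concentration conditions

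*Proof of Proposition 1.* The positive upper level sets of $f$ are closed and convex and have finite volume. At low levels they have positive volume and are therefore compact. By upper semicontinuity, the maximum is attained. Normalize so that $\mathbf z^*=0$ and $M=1$.

Let $\varphi=f^{-1/q}$. The function $1/f-1=\varphi^q-1$ is convex and vanishes at the origin. Hence $K(\lambda\delta)\subseteq\lambda K(\delta)$ for $\lambda\ge1$. This proves (Q1) with constant $2^d$. It also shows that the dilates of $K(1)$ cover $\{f>0\}$.

If $t\ge1$ and $\mathbf x\notin tK(1)$, then $\varphi(\mathbf x/t)>2^{1/q}$. Convexity gives $\varphi(\mathbf x)\ge t(2^{1/q}-1)$. Since $|K(1)|\le2$, for $i\ge0$ we have

$$1-P(2^iK(1))\le\sum_{l\ge i}2\cdot2^{(l+1)d}\,\big(2^l(2^{1/q}-1)\big)^{-q}.$$

Because $q>d$, the right side is at most $1/4$ for some $i=i(d,q)$. By John's theorem, $2^iK(1)$ lies in an ellipsoid of volume at most $2d^d2^{id}$. This proves (Q2). $\square$

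*Proof of Proposition 2.* Let $n\ge2^d$. Divide $[0,1]^d$ into $\lfloor n^{1/d}\rfloor^d$ equal closed cubes $Q_i$, each of volume $\omega\in[1/n,2^d/n]$. On $[0,1]^d$, define the densities

$$g_i=\frac{1+\mathbf 1_{Q_i}}{1+\omega}.$$

They have closed convex level sets and satisfy (Q2) with $B=B(d)$. For $\delta<1$ we have $K(\delta)=Q_i$ and $nv(\delta)=2n\omega/(1+\omega)>1$. Hence $K_n=Q_i$, whose diameter tends to zero.

We have $\int g_ig_l\le1$ for $i\ne l$, and $\int g_i^2\le1+\omega$. Consider the average over $i$ of the laws of an $n$-sample from $g_i$. Its chi-square divergence from the law of a uniform $n$-sample is at most $\omega(1+\omega)^n$, which tends to zero.

Under the uniform density, a perturbation as in (8) shows that $\mathcal D_n$ contains any given point of the cube with probability at least $1-\alpha$. It therefore contains two given opposite corners with probability at least $1-2\alpha$. The same holds up to $o(1)$ under the average law, and hence under at least one $g_i$. Take that density as $f_n$. $\square$

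### A.5. The elliptical case

We first record the standard quadratic expansion of EL (Owen 2001) in the form we need.

**LEMMA 3** *Consider rows of $n$ i.i.d. vectors with mean $\boldsymbol\mu_n$ and covariance $\boldsymbol\Sigma_n$ of fixed rank $p\ge1$. Suppose the standardized vectors in $\mathbb R^p$ have bounded moments of some order greater than two. Then the profile EL for the mean satisfies $-2\log\mathcal R(\boldsymbol\mu_n)\to\chi_p^2$ in distribution. For $x>0$, uniformly in $\mathbf u$, the region $\{-2\log\mathcal R\le x\}$ has width*

$$(2+o_P(1))\sqrt{x\,\mathbf u^\top\boldsymbol\Sigma_n\mathbf u/n}.$$

*Proof.* Let $\boldsymbol\eta_i$ be the standardized vectors divided by $\sqrt n$, and put $\mathbf S=\sum_i\boldsymbol\eta_i$. The moment bound gives $\mathbf S\to N(0,\mathbf I)$ in distribution. It also gives $\sum_i\boldsymbol\eta_i\boldsymbol\eta_i^\top\to\mathbf I$ and $\max_i\|\boldsymbol\eta_i\|\to0$ in probability. For fixed $\mathbf h$, uniformly over bounded $\boldsymbol\lambda$,

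$$\sum_i\log\big(1+\boldsymbol\lambda^\top(\boldsymbol\eta_i-\mathbf h/n)\big)=\boldsymbol\lambda^\top(\mathbf S-\mathbf h)-\tfrac12\|\boldsymbol\lambda\|^2+o_P(1).$$

By concavity, with probability tending to one the left side has an interior maximizer, and this maximizer is $O_P(1)$. By Lagrange duality, the EL statistic for the $\boldsymbol\eta_i$ at the candidate mean $\mathbf h/n$ is twice the maximum, namely $\|\mathbf S-\mathbf h\|^2+o_P(1)$. Taking $\mathbf h=0$ gives the limit law.

The statistic is convex in $\mathbf h$, so the approximation is uniform on compact sets. In these coordinates the region therefore lies between two balls centred at $\mathbf S$ with radii $\sqrt x\pm o_P(1)$. Transforming back gives the widths. $\square$

*Proof of Theorem 3.* All moments below are conditional on $X_1\ge\ell$. We have

$$\mathbf V-\mathbf z^*=\ell\,\mathbf H\mathbf W,\qquad\mathbf W=\mathbf X_\perp/X_1,$$

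and $\mathbf W$ is spherical. Given only $X_1>0$, the vector $\mathbf W$ is multivariate Cauchy and independent of $R$, and $X_1=R/\sqrt{1+\|\mathbf W\|^2}$. So the density of $\mathbf W$ given $X_1\ge\ell$ is proportional to

$$(1+\|\mathbf w\|^2)^{-(p+1)/2}\ \frac{\mathbb P\big(R\ge\ell\sqrt{1+\|\mathbf w\|^2}\big)}{\mathbb P(R\ge\ell)}.$$

Suppose $R\in\mathsf{RV}(\nu)$. For any $\eta>0$ and large $\ell$, Potter's bound gives $\mathbb P(R\ge\ell x)/\mathbb P(R\ge\ell)\le2x^{-\nu+\eta}$ for all $x\ge1$. By dominated convergence, the moments of $\mathbf W$ of order below $\nu+1$ converge to those of the density proportional to $(1+\|\mathbf w\|^2)^{-(\nu+p+1)/2}$. For $\nu>1$, some moment of order above two is therefore bounded, and $\mathbb E[W_1^2]\to1/(\nu-1)$.

Suppose instead that $R\in\mathsf{ERV}(\tau,\nu)$. Proposition 7 of GKK shows that $\mathbb E[X_1]/\ell\to1$, and that the second and fourth moments of $\ell^{\tau/2-1}X_2$ have finite positive limits. Thus $\ell/X_1\le1$ tends to 1 in probability, and $X_2^2/\mathbb E[X_2^2]$ is uniformly integrable. It follows that $\mathbb E[(\ell W_1)^2]\sim\mathbb E[X_2^2]$, and that the standardized fourth moments of $\mathbf W$ are bounded.

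In both cases $\mathbb E[\mathbf V]=\mathbf z^*$ and Lemma 3 applies. This proves the limit law and the coverage statement.

For the widths, symmetry gives

$$\operatorname{Cov}(\mathbf V)=\ell^2\,\mathbb E[W_1^2]\,\mathbf H\mathbf H^\top,\qquad\operatorname{Cov}(\kappa_\ell\mathbf Z)\succeq\kappa_\ell^2\,\mathbb E[X_2^2]\,\mathbf H\mathbf H^\top.$$

In the $\mathsf{ERV}$ case, the ratio of the two scalar coefficients tends to 1. In the $\mathsf{RV}$ case, Proposition 4 of GKK gives

$$\kappa_\ell\to\frac{\nu-1}{\nu},\qquad\frac{\mathbb E[X_2^2]}{\ell^2}\to\frac{\nu}{(\nu-1)(\nu-2)},$$

so the ratio tends to $\nu(\nu-2)/(\nu-1)^2$.

In the $\mathsf{ERV}$ case and for $\nu>4$, Propositions 4 and 7 of GKK also bound the standardized fourth moments of the uncorrelated coordinates $X_i$, and hence those of $\mathbf Z$. Lemma 3 therefore gives the widths of both regions. Since $p\le d$, the $\chi^2_p$ quantile is at most the $\chi^2_d$ quantile, and the stated comparison follows. $\square$
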